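# Minimax Estimation and Inference after Propensity Score Trimming with Continuous Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a continuous treatment, the causal effect among subjects whose propensity score exceeds a threshold is not pathwise differentiable. Guarantees that allow arbitrary nuisance estimators have therefore concerned a smoothed surrogate. We study the trimmed effect itself, where the threshold is either fixed or an unknown quantile of the propensity score. We determine its minimax rate, up to constants, in terms of the sample size, the two nuisance errors, and the smoothness of the estimand in the dose and in the threshold. Neither positivity nor smoothness in the covariates is assumed. We also prove a central limit theorem that allows both smoothing parameters to vanish, which gives confidence intervals for the unsmoothed effect. Estimating the threshold never increases the limiting variance, and in a natural submodel it improves the rate polynomially. Finally, the smoothing parameters can be chosen optimally without knowing the nuisance errors, but not if the smoothness is unknown as well.

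## 1 Introduction

This paper concerns dose-response estimation in observational studies where some subjects have little or no chance of receiving the dose of interest. A standard remedy is to restrict attention to subjects whose propensity score exceeds a threshold (Crump et al., 2009), often chosen so that a given fraction of the population is removed. Both the retained population and the threshold then depend on an unknown conditional density.

Branson, Kennedy, Balakrishnan and Wasserman (2023) smooth the dose with a bandwidth $h$ and the trimming indicator with a parameter $\epsilon$. Their Theorem 2 and Corollary 1 show that a one-step estimator with an estimated threshold is root-$n$ asymptotically normal if $\delta_\pi^2+\delta_\pi\delta_\mu=o(n^{-1/2})$. Here $\delta_\pi$ and $\delta_\mu$ are the errors of the fitted propensity score and outcome regression. That result holds $h$ and $\epsilon$ fixed, so its intervals cover the smoothed effect rather than the trimmed effect. The optimal choice of $h$ and $\epsilon$ is left open.

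We remove the smoothing from the estimand and determine what this costs. For example, suppose $\delta_\pi$ and $\delta_\mu$ are root mean squared errors, and the numerator and denominator of the trimmed effect have two derivatives in the dose and in the threshold. Then the minimax rate is
$$n^{-2/5}+\min\big\{\delta_\pi^{2/3},\ n^{-1/3}+\delta_\pi^{4/5}+(\delta_\pi\delta_\mu)^{1/2}\big\}.\tag{1}$$
Nuisance errors of order $n^{-1/4}$ give the rate $n^{-1/2}$ for the smoothed effect. By (1), the best possible rate for the trimmed effect is then $n^{-1/5}$.

Section 2 defines the estimands and the model. Section 3 gives the minimax rate, confidence intervals, and a comparison of fixed and estimated thresholds. Section 4 treats the choice of $h$ and $\epsilon$, and Section 5 concludes. All proofs are in the Supplementary Material.

### 1.1 Related Work

For binary treatments, Yang and Ding (2018) smooth the trimming indicator under a parametric propensity model. Khan and Ugander (2022) allow flexible models but target the estimated trimmed population.

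The closest result on hard trimming with a continuous treatment is Theorem 1 of Verdinelli and Wasserman (2026). It is a central limit theorem for a kernel plug-in estimator at a fixed threshold, and it requires densities with more derivatives than there are covariates. Chen and Gao (2025) obtain minimax rates for integrals over upper contour sets of sufficiently smooth regression functions. We allow arbitrary nuisance estimators and an estimated threshold, and our bounds remain sharp when nuisance error dominates.

Our formulation is the structure-agnostic one of Balakrishnan, Kennedy and Wasserman (2023). In that framework, Jin and Syrgkanis (2025) show that product and squared remainders are unavoidable for many pathwise differentiable functionals. The trimmed effect is not such a functional, and its exponents differ.

Several of our tools are borrowed. Debiasing a smooth approximation whose smoothing vanishes follows Bibaut and van der Laan (2017). Levy and van der Laan (2018) do this with higher-order kernels for the distribution function of a conditional treatment effect, an estimand also studied by Munch and Gerds (2026). Separating subjects near the threshold from those with large errors is a margin argument, as in Audibert and Tsybakov (2007). Our lower bounds use random-sign mixtures, as in Robins et al. (2009). Our selection rule is a version of those of Lepski (1990) and Goldenshluger and Nemirovski (1997).

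## 2 Setup and Causal Estimands

### 2.1 Notation

We write $\mathbb P_n$ and $\mathrm{Var}_n$ for the sample mean and variance, and $\mathbb I$ for an indicator. For a function on an interval and $k=\lceil s\rceil-1$, its Hölder norm is
$$\|g\|_{C^s}=\max_{j\le k}\sup|g^{(j)}|+\sup_{x\ne y}\frac{|g^{(k)}(x)-g^{(k)}(y)|}{|x-y|^{s-k}}.$$
The symbols $c$, $C$ and $\lesssim$ refer to positive constants that depend only on the kernels and on the fixed model parameters below. In lower bounds they may also depend on the law $P^\circ$ of Section 3.1. They never depend on $n,\delta_\pi,\delta_\mu,h$ or $\epsilon$.

### 2.2 Trimmed Causal Estimands

We observe $n$ independent copies of $(X,A,Y)\sim P$, with covariates $X$ in an arbitrary space, a real treatment $A$, and an outcome $Y$. Let $\pi(a_0|x)$ be the conditional density of $A$, and let $\mu(x,a_0)=\mathbb E[Y|X=x,A=a_0]$. Define
$$D(a_0,t)=P\{\pi(a_0|X)>t\},\qquad N(a_0,t)=\mathbb E\big[\mu(X,a_0)\,\mathbb I\{\pi(a_0|X)>t\}\big].$$
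At a given dose $a$, the estimand is
$$\theta=N(a,t_0)/D(a,t_0).$$
Under consistency and no unmeasured confounding, it equals $\mathbb E[Y(a)\mid\pi(a|X)>t_0]$.

A *fixed threshold* is a given number $t_0$. A *quantile threshold* is the unknown solution of $D(a,t_0)=1-\gamma$ for a given $\gamma\in(0,1)$. Our results cover both cases unless we say otherwise.

### 2.3 The Model

Fix $\beta>0$, $s\ge1$, $2\le p\le q\le\infty$, $r\in(0,1)$ and $L>1$. Fix also an interval $T=[t_-,t_+]$ of length greater than $2r$, with $t_->2r$. Put $I=[a-r,a+r]$ and $T^+=[t_--2r,t_++2r]$.

The estimates $\hat\pi\in[0,L]$ and $\hat\mu\in[0,1]$ come from an independent sample, on which we condition. We measure their errors by
$$\|g\|=\Big(\int_I\|g(X,a_0)\|_{L_p(P)}^q\,da_0\Big)^{1/q},$$
with a supremum when $q=\infty$. The weakest choice, $p=q=2$, is root mean squared error. The model $\mathcal P=\mathcal P_s(\delta_\pi,\delta_\mu)$ consists of the laws satisfying the following conditions.

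- **(C1) Boundedness and accuracy.** $Y\in[0,1]$, $\pi\le L$ at doses in $I$, $\|\hat\pi-\pi\|\le\delta_\pi$, and $\|(\hat\mu-\mu)\mathbb I(\pi\ge t_--2r)\|\le\delta_\mu$.
- **(C2) Smoothness of the estimand.** For $G\in\{D,N\}$, $a_0\in I$ and $t\in T^+$, we have $\|G(\cdot,t)\|_{C^\beta(I)}\le L$ and $\|G(a_0,\cdot)\|_{C^s(T^+)}\le L$.
- **(C3) Threshold.** $t_0\in[t_-+r,t_+-r]$. For a fixed threshold, $D(a,t_0)\ge1/L$. For a quantile threshold, $|D(a,t)-D(a,t')|\ge|t-t'|/L$ on $T$.

The propensity score may vanish, and $\hat\mu$ need not be accurate where it is small. Condition (C2) restricts only two bivariate functions, whatever the dimension of $X$. It implies the margin condition
$$P\{|\pi(a_0|X)-t|<2\epsilon\}\le4L\epsilon\qquad(a_0\in I,\ t\in T)\tag{2}$$
for every $\epsilon\le r$.

We write $f(a_0,t)$ for the density of $\pi(a_0|X)$ at $t$. We write $m(a_0,t)$ and $v(a_0,t)$ for the mean and variance of $\mu(X,a_0)$ given $\pi(a_0|X)=t$.

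## 3 Optimal Estimators for Trimmed Causal Effects

Let $K$ be bounded and supported on $[-1,1]$, with $\int K=1$ and $\int y^jK(y)dy=0$ for integers $1\le j<\beta$. Let $S\in C^\infty$ equal $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, with $\int z^jS'(z)dz=0$ for integers $1\le j<s$. For $h,\epsilon\in(0,r]$, put
$$K_h(y)=K(y/h)/h,\qquad S_t(u)=S\{(u-t)/\epsilon\},\qquad \dot S_t(u)=\partial_uS_t(u).$$
We use three levels of bias correction, $\ell\in\{0,1,2\}$:
$$\begin{aligned}\varphi_t^N={}&\int K_h(a_0-a)S_t(\hat\pi)\hat\mu\,da_0+\mathbb I(\ell\ge1)\,K_h(A-a)\frac{(Y-\hat\mu)S_t(\hat\pi)}{\hat\pi}\\&+\mathbb I(\ell=2)\Big\{K_h(A-a)\hat\mu\dot S_t(\hat\pi)-\int K_h(a_0-a)\hat\mu\dot S_t(\hat\pi)\hat\pi\,da_0\Big\}.\end{aligned}$$
Nuisance functions are evaluated at $(X,a_0)$ inside integrals and at $(X,A)$ elsewhere, and $0/0=0$. Define $\varphi_t^D$ by replacing $Y$ and $\hat\mu$ with $1$. Level 0 is a plug-in, and level 1 corrects the outcome regression. Level 2 also corrects the trimmed set, using the influence functions of Branson et al. (2023).

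Let $\hat N(t)=\mathbb P_n\varphi_t^N$ and $\hat D(t)=\mathbb P_n\varphi_t^D$. For a fixed threshold, set $\hat t=t_0$ and $\hat d=\hat D(t_0)$. For a quantile threshold, let $\hat t$ be the smallest minimizer of $|\hat D(t)-(1-\gamma)|$ over $T$, and set $\hat d=1-\gamma$. The estimator is
$$\hat\theta=\hat N(\hat t)/\hat d,$$
with $\hat\theta=0$ if $\hat d=0$.

### 3.1 The Minimax Rate

Put $\kappa=1/(ps)+1/(q\beta)$. The rate involves three sampling terms,
$$R_0=n^{-1/2},\qquad R_1=n^{-1/(2+1/\beta)},\qquad R_2=n^{-1/(2+1/\beta+1/s)},$$
and four nuisance terms,
$$R_\mu=\delta_\mu^{\frac1{1+1/(q\beta)}},\qquad R_\pi=\delta_\pi^{\frac1{1+\kappa}},\qquad R_{\pi\pi}=\delta_\pi^{\frac2{1+1/s+2\kappa}},\qquad R_{\pi\mu}=(\delta_\pi\delta_\mu)^{\frac1{1+2\kappa}}.$$
Define
$$R=\min\{R_\mu,R_1\}+\min\{R_\pi,\ R_2+R_{\pi\pi}+R_{\pi\mu}\}.\tag{3}$$

We index all tuning choices by a target accuracy $b$ in the grid $\mathcal B=\{2^jR_0:j=0,1,\dots\}\cap(0,\bar b]$, where $\bar b=r^{\max(\beta,s)}$. Let $\hat\theta_b$ be the estimator, truncated to $[0,1]$, that uses
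$$h=b^{1/\beta},\qquad\epsilon=b^{1/s},\qquad\ell=\max\{j\in\{0,1,2\}:R_j\le b\}.\tag{4}$$
Thus a correction is applied only when its noise is below the target accuracy.

The lower bound holds around any nondegenerate pair of estimates. Call $(\hat\pi,\hat\mu)$ *regular* if they are the nuisance functions of a law $P^\circ$ with these properties:

1. Conditions (C1)–(C3) hold with $L/2$ in place of $L$, and $t_0\in(t_-+r,t_+-r)$.
2. $X=(X',V_1,V_2)$, where $(V_1,V_2)$ is uniform on $[0,1]^2$ and independent of $(X',A,Y)$. That is, the fitted models ignore two continuous covariates.
3. Near $(a,t_0)$, the functions $f,m,v$ are continuous and $fv>0$. Both $P^\circ(A\notin I|X)$ and, for $A\in I$, $\mathrm{Var}(Y|X,A)$ are bounded away from zero.

**Example 1.** Suppose $2r(t_++2r)<1$ and $t_0\in(t_-+r,t_+-r)$. Let $X'=(U,B)$, where $U$ has a smooth positive density on $T^+$ and $B$ is an independent Bernoulli$(1/2)$ variable. In the quantile case, let $t_0$ be the $\gamma$-quantile of $U$. Set $\hat\pi(a_0|X)=U$ on $I$ and put the remaining treatment mass outside $I$. Let $Y$ be Bernoulli with mean $\hat\mu=(1+B)/3$. This pair is regular for large $L$.

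**Theorem 1.** *Let $n\ge1$, $\delta_\pi\in[0,1]$ and $\delta_\mu\in[n^{-1/2},1]$.*

*(i) Let $b$ be the smallest element of $\mathcal B$ with $b\ge R$. For any $(\hat\pi,\hat\mu)$,*
$$\sup_{P\in\mathcal P}\mathbb E(\hat\theta_b-\theta)^2\le CR^2.$$
*If there is no such $b$, the constant estimator $1/2$ satisfies this bound.*

*(ii) For any regular $(\hat\pi,\hat\mu)$ and any estimator $\tilde\theta$,*
$$\sup_{P\in\mathcal P}P(|\tilde\theta-\theta|\ge cR)\ge1/4.$$

Equation (1) is the case $p=q=\beta=s=2$. As $\beta,s\to\infty$, the sum $R_2+R_{\pi\pi}+R_{\pi\mu}$ tends to $n^{-1/2}+\delta_\pi^2+\delta_\pi\delta_\mu$, the known error for the smoothed effect. At the other extreme, $s=1$ only bounds the density $f$. Then $R_{\pi\pi}=R_\pi$, so correcting the trimmed set cannot improve the rate.

### 3.2 When the Smoothing Parameters Vanish

Write
$$N_*(t)=\int K_h(a_0-a)\,\mathbb E[\mu S_t(\pi)]\,da_0,$$
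and define $D_*$ by replacing $\mu$ with $1$. Let $t_*$ and $\theta_*$ be the threshold and effect defined by these smoothed curves, so that $t_*=t_0$ for a fixed threshold.

For a fixed threshold, put $\lambda_*=\theta_*$ and $\hat\lambda=\hat\theta$. For a quantile threshold, put $\lambda_*=N_*'(t_*)/D_*'(t_*)$ and $\hat\lambda=\hat N'(\hat t)/\hat D'(\hat t)$. Define
$$\Sigma=\mathrm{Var}(\varphi^N_{t_*}-\lambda_*\varphi^D_{t_*}),\qquad\widehat{\mathrm{se}}^2=\frac{\mathrm{Var}_n(\varphi^N_{\hat t}-\hat\lambda\varphi^D_{\hat t})}{n\hat d^2},\qquad\sigma=(nh\epsilon)^{-1/2}.$$
The nuisance errors near the trimming boundary are measured by
$$u_\pi=\delta_\pi h^{-1/q}\epsilon^{-1/p},\qquad u_\mu=\min\{1,\ \delta_\mu h^{-1/q}\epsilon^{-1/p}\}.$$

**Theorem 2.** *Take $\ell=2$, and let $P,\hat\pi,\hat\mu,h,\epsilon$ depend on $n$. Assume (C1) and (2). Assume (C3) for $(D_*,t_*)$, with any fixed positive constants in place of $r$ and $L$. If $\liminf h\epsilon\Sigma>0$ and*
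$$nh\epsilon^3\to\infty,\qquad u_\pi^2/\epsilon+u_\pi u_\mu=o(\sigma),\tag{5}$$
*then $(\hat\theta-\theta_*)/\widehat{\mathrm{se}}\rightsquigarrow\mathcal N(0,1)$ and $\widehat{\mathrm{se}}=O_P(\sigma)$.*

For fixed $h$ and $\epsilon$, condition (2) holds trivially for large $L$, and (5) is the rate condition of Branson et al. (2023). For bounded outcomes and our kernels, Theorem 2 therefore extends their interval to shrinking $h$ and $\epsilon$. It needs no separate Donsker or threshold-consistency assumption. The extension lets us cover the trimmed effect itself.

**Corollary 1.** *Take $\ell=2$. Let $P\in\mathcal P$ with $s>1$, and suppose $fv\ge1/L$ on $I\times T$. If (5) holds, $u_\mu\to0$, and $h^\beta+\epsilon^s=o(\sigma)$, then*
$$(\hat\theta-\theta)/\widehat{\mathrm{se}}\rightsquigarrow\mathcal N(0,1)$$
*along every sequence of such laws. If $P$ is fixed and $f,m,v$ are continuous near $(a,t_0)$, the limiting variance of $\sqrt{nh\epsilon}\,(\hat\theta-\theta)$ is*
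$$\frac{t_0f\int K^2\int(S')^2}{D(a,t_0)^2}\times\begin{cases}v+(m-\theta)^2&\text{for a fixed threshold},\\ v&\text{for a quantile threshold},\end{cases}\tag{6}$$
*where $f,m,v$ are evaluated at $(a,t_0)$.*

These intervals can have nearly minimax length. Suppose $R_{\pi\pi}+R_{\pi\mu}=o(R_2)$ and $\delta_\mu=o(R_2^\kappa)$. Taking $h^\beta=\epsilon^s=R_2/\tau_n$, with $\tau_n\to\infty$ slowly enough, meets all the rate conditions. The length then exceeds $R_2$ by an arbitrarily slowly growing factor.

For instance, suppose there are $d$ covariates and $\beta=s=\alpha$. Suppose both nuisance estimates attain the usual sup-norm rate $(\log n/n)^{\alpha/(2\alpha+d+1)}$. Then the length can approach $n^{-\alpha/(2\alpha+2)}$ once $\alpha>(d+1)/2$. Verdinelli and Wasserman (2026) approach this rate under $\alpha>d$.

### 3.3 When Estimating the Threshold Improves the Rate

By (6), a quantile threshold never gives a larger limiting variance than the corresponding fixed threshold. With the trimmed fraction held fixed, each wrongly retained subject replaces a wrongly discarded one, and only differences in their outcome regressions matter. If those differences vanish at the boundary, the rate changes. Consider the following condition.

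- **(C4) Homogeneous boundary.** For some $m_0\in[0,1]$ and all $a_0\in I$, almost surely $|\mu(X,a_0)-m_0|\le L\{|\pi(a_0|X)-t_0|+|a_0-a|\}$.

This holds if $\mu$ is an $L$-Lipschitz function of the dose and the propensity score.

**Theorem 3.** *Let $q=\infty$ and $\Delta=\delta_\pi^{1/(1+1/p)}\to0$. Consider the laws in $\mathcal P$ that satisfy (C4).*

*(i) For a quantile threshold, the estimator with $\ell=1$, $h=R_1^{1/\beta}$ and $\epsilon=R_1+\Delta$ satisfies, uniformly over these laws,*
$$\hat\theta-\theta=O_P(R_1+\delta_\pi\delta_\mu+\Delta^2+h\Delta).$$

*(ii) For a fixed threshold, with $r$ and $t_0$ as in Example 1 and $L$ large, there are $(\hat\pi,\hat\mu)$ for which Theorem 1(ii) holds over these laws with $\min\{R_\pi,R_2\}+R_{\pi\pi}$ in place of $R$.*

For example, take $p=\beta=2$, $s=1$ and $\delta_\pi=\delta_\mu=n^{-3/10}$. With a quantile threshold, the error is $O_P(n^{-2/5})$. With a fixed threshold, no estimator improves on $n^{-1/5}$.

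## 4 Choosing the Smoothing Parameters $h$ and $\epsilon$

### 4.1 When the Nuisance Errors Are Unknown

The best $b$ in (4) depends on $\delta_\pi$ and $\delta_\mu$, which are rarely known. However, every $\hat\theta_b$ with $b\ge R$ has error of order at most $b$, and this suggests a selection rule.

Fix $\tau>0$. Starting from $[0,1]$, intersect the intervals $[\hat\theta_b-\tau b,\hat\theta_b+\tau b]$ in decreasing order of $b\in\mathcal B$. Let $\hat\theta^{\mathrm{ad}}$ be the midpoint of the last nonempty intersection.

**Theorem 4.** *For every $\tau>0$, $\delta_\pi\in[0,1]$ and $\delta_\mu\in[n^{-1/2},1]$,*
$$\sup_{P\in\mathcal P}P(|\hat\theta^{\mathrm{ad}}-\theta|>4\tau R)\le C/\tau^2.$$

Taking $\tau$ large gives the minimax rate at any prescribed confidence level, with no logarithmic loss. The rule does not use $\delta_\pi,\delta_\mu,p$ or $q$.

### 4.2 When the Smoothness Is Also Unknown

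The rule does use $s$, and this cannot be avoided.

**Theorem 5.** *Let $q=\infty$ and $1\le s<s'$. Take $(\hat\pi,\hat\mu)$ from Example 1, with $L$ large. For all $n$, $\delta\in(0,1]$ and $\delta_\mu\ge0$, every estimator $\tilde\theta$ satisfies*
$$\sup_{P\in\mathcal P_s(0,\delta_\mu)\cup\mathcal P_{s'}(\delta,\delta_\mu)}P\big(|\tilde\theta-\theta|\ge c\,\delta^{2s/(s+1+2/p)}\big)\ge1/4.$$

Let $\delta_\mu=n^{-1/2}$, and let $\delta$ be a small negative power of $n$. By Theorem 1, each of the two classes separately admits the rate $\delta^{2s'/(s'+1+2/p)}$. Thus every estimator loses a power of $n$ on one of them. The data cannot reveal whether a sharp feature in the distribution of the fitted scores is real or comes from estimation error.

## 5 Discussion and Conclusion

We have found the minimax rate for a trimmed dose-response value given arbitrary nuisance estimates, whether the threshold is fixed or estimated. One family of estimators attains it and can be tuned without knowing the nuisance errors. With undersmoothing, its fully corrected members give valid Wald intervals.

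Some limitations remain. Our results are pointwise in the dose, and they assume bounded outcomes and a threshold bounded away from zero. The Wald intervals use deterministic tuning parameters. The lower bounds use nuisance functions that are rough in the covariates, so additional structure may permit faster rates. Finally, we do not claim that the rate in Theorem 3(i) is sharp in every regime.

## References

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics* 35.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bibaut, A. F. and van der Laan, M. J. (2017). Data-adaptive smoothing for optimal-rate estimation of possibly non-regular parameters. arXiv:1706.07408.

Branson, Z., Kennedy, E. H., Balakrishnan, S. and Wasserman, L. (2023). Causal effect estimation after propensity score trimming with continuous treatments. arXiv:2309.00706.

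Chen, X. and Gao, W. Y. (2025). Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673.

Crump, R. K., Hotz, V. J., Imbens, G. W. and Mitnik, O. A. (2009). Dealing with limited overlap in estimation of average treatment effects. *Biometrika* 96.

Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Mathematical Methods of Statistics* 6.

Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

Khan, S. and Ugander, J. (2022). Doubly-robust and heteroscedasticity-aware sample trimming for causal inference. arXiv preprint.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35.

Levy, J. and van der Laan, M. J. (2018). Kernel smoothing of the treatment effect CDF. arXiv:1811.06514.

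Munch, A. and Gerds, T. A. (2026). Nonparametric inference for sublevel-set probabilities of conditional average treatment effect functions. arXiv:2605.15373.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

Verdinelli, I. and Wasserman, L. (2026). Causal inference for continuous treatments without positivity. arXiv:2612.43861.

Yang, S. and Ding, P. (2018). Asymptotic inference of causal effects with observational studies trimmed by the estimated propensity scores. *Biometrika* 105.

# Supplementary Material

- Section A: Remainder terms, stochastic error, and the estimated threshold.
- Section B: Proofs of Theorems 1(i) and 4.
- Section C: Proof of Theorem 1(ii).
- Section D: Proofs of Theorem 2 and Corollary 1.
- Section E: Proof of Theorem 3.
- Section F: Proof of Theorem 5.

## A Analyzing the Error Terms

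Put $(H_0,H_1,H_2)=(1,h,h\epsilon)$ and $\sigma_\ell=(nH_\ell)^{-1/2}$. Define
$$\rho_0=u_\pi+\delta_\mu h^{-1/q},\qquad\rho_1=u_\pi,\qquad\rho_2=u_\pi^2/\epsilon+u_\pi u_\mu.$$

**Lemma 1.** *Assume (C1), (2) and $u_\pi\le\epsilon$. For $G\in\{D,N\}$, $t\in T$, $j\in\{0,1,2\}$ and $k\in\{2,4\}$,*
$$\epsilon^j\big|\partial_t^j\{\mathbb E\varphi_t^G-G_*(t)\}\big|\lesssim\rho_\ell,\qquad\mathbb E|\epsilon^j\partial_t^j\varphi_t^G|^k\lesssim H_\ell^{1-k}.$$

*Proof.* The operator $\epsilon^j\partial_t^j$ replaces $S$ by $(-1)^jS^{(j)}$. We use only that $S$ is smooth, vanishes on $(-\infty,-1]$, and is constant on $[1,\infty)$. It therefore suffices to take $j=0$. The case $G=D$ follows from $G=N$ by setting $Y=\mu=\hat\mu=1$.

Let $e_\pi=\pi-\hat\pi$ and $e_\mu=\mu-\hat\mu$. Iterated expectation gives $\mathbb E\varphi_t^N-N_*(t)=\int K_h(a_0-a)\,\mathbb E\xi_\ell\,da_0$, where
$$\begin{aligned}\xi_0&=\hat\mu\{S_t(\hat\pi)-S_t(\pi)\}-e_\mu S_t(\pi),\\\xi_1&=\mu\{S_t(\hat\pi)-S_t(\pi)\}+e_\pi e_\mu S_t(\hat\pi)/\hat\pi,\\\xi_2&=\mu\{S_t(\hat\pi)+\dot S_t(\hat\pi)e_\pi-S_t(\pi)\}+e_\pi e_\mu\{S_t(\hat\pi)/\hat\pi-\dot S_t(\hat\pi)\}.\end{aligned}\tag{7}$$
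The ratio $S_t(\hat\pi)/\hat\pi$ is bounded, because its numerator vanishes for $\hat\pi\le t_--r$.

Let $Q$ denote probability and expectation when $a_0$ is uniform on $[a-h,a+h]$ and independent of $X$. It suffices to bound $Q|\xi_\ell|$. Since $p\le q$, we have $\|g\|_{L_p(Q)}\le h^{-1/q}\|g\|$. Partition the space into
$$E_1=\{|\pi-t|<2\epsilon\},\qquad E_2=E_1^c\cap\{|e_\pi|>\epsilon\},\qquad E_3=(E_1\cup E_2)^c.$$
Condition (2), Hölder's inequality and $|e_\mu|\le1$ give
$$Q(E_1)\lesssim\epsilon,\qquad Q(e_\pi^2;E_1)\lesssim\epsilon u_\pi^2,\qquad Q(e_\mu^2;E_1)\lesssim\epsilon u_\mu^2.\tag{8}$$
For finite $p$,
$$Q(E_2)\le Q(|e_\pi|/\epsilon;E_2)\le Q|e_\pi/\epsilon|^p\le\epsilon(u_\pi/\epsilon)^p\le u_\pi^2/\epsilon\le\epsilon.\tag{9}$$
For $p=\infty$, the set $E_2$ is null.

On $E_3$ we have $S_t(\hat\pi)=S_t(\pi)$ and $\dot S_t(\hat\pi)=0$. There $|\xi_1|+|\xi_2|\lesssim|e_\pi e_\mu|\mathbb I(\pi\ge t)$, whose expectation is at most $u_\pi u_\mu$. On $E_2$, $|\xi_2|\lesssim|e_\pi|/\epsilon$. On $E_1$, Taylor's theorem gives $|\xi_2|\lesssim e_\pi^2/\epsilon^2+|e_\pi e_\mu|/\epsilon$. Hence $Q|\xi_2|\lesssim\rho_2$ by (8), (9) and Cauchy–Schwarz.

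The same bounds give $Q(|e_\pi|/\epsilon;E_1\cup E_2)\lesssim u_\pi$. This controls $\xi_1$ on $E_1\cup E_2$, as well as the first term of $\xi_0$. The second term of $\xi_0$ contributes at most $C\delta_\mu h^{-1/q}$.

For the moments, the first term of $\varphi_t^N$ is bounded, and the second has $k$th moment $O(h^{1-k})$ because $\pi\le L$. Also $Q|\dot S_t(\hat\pi)|^k\lesssim\epsilon^{-k}Q(E_1\cup E_2)\lesssim\epsilon^{1-k}$. The two level-2 terms therefore have $k$th moments $O\{(h\epsilon)^{1-k}\}$ and, by Jensen's inequality, $O(\epsilon^{1-k})$. ∎

To control the threshold without a logarithmic loss, we use the weighted norm
$$|g|_{t_0}=\sup_{t\in T}|g(t)|\,(1+|t-t_0|/\epsilon)^{-1/2}.$$

**Lemma 2.** *Under the conditions of Lemma 1, suppose $\sigma_\ell\le1$, and let $\nu(t)=(\mathbb P_n-P)\varphi_t^G$. For $j\in\{0,1\}$, any interval $T'\subset T$ of length at most $\epsilon$, and any $t'\in T$,*
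$$\mathbb E\sup_{T'}|\epsilon^j\nu^{(j)}|^4\lesssim\sigma_\ell^4,\qquad\mathbb E|\nu|_{t'}^4\lesssim\sigma_\ell^4.$$

*Proof.* The fourth moment formula for a sample mean and Lemma 1 give $\mathbb E|\epsilon^j\nu^{(j)}(t)|^4\lesssim\sigma_\ell^6+\sigma_\ell^4$ for $j\le2$. For any $t\in T'$,
$$\sup_{T'}|\nu^{(j)}|\le|\nu^{(j)}(t)|+\int_{T'}|\nu^{(j+1)}|.$$
Minkowski's inequality gives the first claim. Summing it over the sets $i\epsilon\le|t-t'|\le(i+1)\epsilon$ gives $\mathbb E|\nu|_{t'}^4\lesssim\sigma_\ell^4\sum_{i\ge0}(1+i)^{-2}$. ∎

**Lemma 3.** *Assume (C3) and that $N(a,\cdot)$ is $L$-Lipschitz on $T$. Let $W=\max_{G\in\{D,N\}}|\hat G-G(a,\cdot)|_{t_0}$. With $\hat\theta$ truncated to $[0,1]$,*
$$|\hat t-t_0|+|\hat\theta-\theta|\lesssim W+W^2/\epsilon.$$
*For a quantile threshold, $\hat D(\hat t)=1-\gamma$ whenever $W\le c\sqrt\epsilon$.*

*Proof.* For a fixed threshold, $W\le1/(2L)$ implies $\hat d\ge1/(2L)$ and hence $|\hat\theta-\theta|\le4LW$. Otherwise the error is at most $1\le2LW$.

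For a quantile threshold, put $x=|\hat t-t_0|$. Minimality of $\hat t$ gives $|\hat D(\hat t)-(1-\gamma)|\le W$. By (C3),
$$x\le2LW(1+x/\epsilon)^{1/2}\le2LW+x/2+2L^2W^2/\epsilon.$$
This bounds $x$. The bound for $\hat\theta$ follows from $|\hat N(\hat t)-N(a,t_0)|\le W(1+x/\epsilon)^{1/2}+Lx$.

Finally, $\sup_T|\hat D-D(a,\cdot)|\lesssim W/\sqrt\epsilon$. At the endpoints of $T$, the function $D(a,\cdot)-(1-\gamma)$ has opposite signs and absolute value at least $r/L$. The intermediate value theorem gives the last claim. ∎

It remains to bound the smoothing bias. Since $S_t(u)=\int S'(z)\mathbb I(u>t+\epsilon z)dz$,
$$G_*(t)=\iint K(y)S'(z)\,G(a+hy,t+\epsilon z)\,dy\,dz.\tag{10}$$
Under (C2), Taylor expansion in the first argument and then in the second gives
$$\sup_T|G_*-G(a,\cdot)|\lesssim h^\beta+\epsilon^s.\tag{11}$$

## B Proofs of Theorems 1(i) and 4

Let $b\in\mathcal B$ with $b\ge R$. Under (4), $u_\pi=\delta_\pi b^{-\kappa}$, $\epsilon\ge b$, and $\sigma_\ell\le R_\ell\le b$. Since $s\ge1$, we have $R_{\pi\pi}\le R_\pi$, so $b\ge R_{\pi\pi}$. This is equivalent to $u_\pi^2/\epsilon\le b$, which implies $u_\pi\le\epsilon$.

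We next check that $\rho_\ell\le2b$ at each level.

- If $\ell=0$, then $b<R_1\le R_2$. By (3), $b\ge R_\mu$ and $b\ge R_\pi$. These say that $\delta_\mu h^{-1/q}\le b$ and $u_\pi\le b$.
- If $\ell=1$, then $b<R_2$, so again $b\ge R_\pi$ and $u_\pi\le b$.
- If $\ell=2$, then $b\ge R_\pi$ or $b\ge R_{\pi\mu}$. Either implies $u_\pi u_\mu\le b$.

Let $W_b$ be the value of $W$ for this tuning. By Lemmas 1 and 2 and (11), $W_b\le Cb+W_b'$, where $\mathbb E(W_b')^4\lesssim R_\ell^4$. Since the grid is geometric,
$$\mathbb E\max_{b\ge R}(W_b/b)^4\lesssim1+\sum_{\ell=0}^2\ \sum_{b\in\mathcal B,\ b\ge R_\ell}(R_\ell/b)^4\lesssim1.$$
Lemma 3 and $\epsilon\ge b$ now give
$$\mathbb E\max_{b\ge R}\{(\hat\theta_b-\theta)/b\}^2\le C.\tag{12}$$
Because $R\ge R_0$, the smallest grid point $b^*\ge R$ is at most $2R$. If no such point exists, then $R>\bar b/2$. This proves Theorem 1(i).

By (12), with probability at least $1-C/\tau^2$, all intervals with $b\ge b^*$ contain $\theta$. The last nonempty intersection then lies inside the interval for $b^*$, so $|\hat\theta^{\mathrm{ad}}-\theta|\le2\tau b^*\le4\tau R$. If $b^*$ does not exist, Theorem 4 holds for large $C$ because the error is at most $1$. ∎

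## C Proof of Theorem 1(ii)

The main difficulty is to move subjects across the threshold while preserving (C2). We move a selected subpopulation by a constant amount, choosing it so that the changes in $D$ and $N$ are explicit smooth functions. In this section, $f,m,v$ and $t_0$ refer to $P^\circ$.

**Step 1: Selecting subjects.** Put $\lambda=\theta(P^\circ)$ for a fixed threshold and $\lambda=m(a,t_0)$ for a quantile threshold. Choose $m_1\ne\lambda$ with $|m_1-m(a,t_0)|<v(a,t_0)$. Fix $C^\infty$ functions $\chi$ and $w$, supported in $[-1,1]$, such that
$$0\le\chi\le1=\chi(0),\qquad0\le w\le f(a,t_0)/8,\qquad w>0>w'\ \text{ on }[-1/2,1/2].$$
Choose a small $\epsilon_0\le r$ such that $f\ge f(a,t_0)/2$ and $|m_1-m|<v$ on the square of half-width $\epsilon_0$ around $(a,t_0)$. In the quantile case, also require $|m-\lambda|\le|m_1-\lambda|/2$ there.

For $h,\epsilon\le\epsilon_0$, write $\chi_h=\chi\{(a_0-a)/h\}$ and $w_\epsilon(u)=w\{(u-t_0)/\epsilon\}$. Define
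$$J(X,a_0)=\mathbb I\Big[V_1<\frac{\chi_hw_\epsilon(\hat\pi)}f\Big\{1+\frac{(m_1-m)(\hat\mu-m)}v\Big\}\Big],$$
where $f,m,v$ are evaluated at $(a_0,\hat\pi)$, and $J=0$ outside the square. The right side of the inequality lies in $[0,1]$. Conditioning on $\hat\pi$ shows that, for each dose and each bounded $g$,
$$\mathbb E[Jg(\hat\pi)]=\chi_h\int w_\epsilon g,\qquad\mathbb E[J\hat\mu\,g(\hat\pi)]=m_1\chi_h\int w_\epsilon g.\tag{13}$$
In particular, $\|J\|\lesssim h^{1/q}\epsilon^{1/p}$ and $\mathbb E\int_IJ\,da_0\lesssim h\epsilon$.

**Step 2: Three perturbations.** Split $[0,1]$ into $M$ equal cells. For $\omega\in\{-1,1\}^M$, let $Z=\omega_j$ when $V_2$ is in the left half of cell $j$, and $Z=-\omega_j$ when it is in the right half. For each $\omega$, the variable $Z$ is a fair sign independent of $(X',V_1)$.

Let $c_0>0$ be a small constant, chosen after $\epsilon_0$. Implicit constants below do not depend on $c_0$. Define new nuisance functions at doses in $I$ as follows.

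| Case | $b$ | $\pi-\hat\pi$ | $\mu-\hat\mu$ |
|---|---|---|---|
| (a) | $\min\{R_\mu,R_1\}$ | $0$ | $c_0bJ$ |
| (b) | $\min\{R_\pi,R_2\}$ | $\eta J$ | $0$ |
| (c) | $\max\{R_{\pi\pi},\min(R_\pi,R_{\pi\mu})\}$ | $\eta ZJ$ | $\zeta J(Z-\eta/\hat\pi)$ |

The largest of these three values of $b$ is at least $R/4$. It therefore suffices to prove a lower bound of order $b$ in each case with $b>0$.

Take $h=\epsilon_0b^{1/\beta}$ throughout. Take $\epsilon=\epsilon_0$ in (a), and $\epsilon=\epsilon_0b^{1/s}$ in (b) and (c). In (b), let $\eta=c_0b$. In (c), let
$$\eta=c_0\delta_\pi b^{-\kappa},\qquad\zeta=\mathrm{sign}(m_1-\lambda)\,c_0\min\{1,\delta_\mu b^{-\kappa}\}.$$
The definition of $b$ in (c) gives
$$\eta^2b^{-1/s}\le c_0^2b,\qquad\eta|\zeta|\le c_0^2b,\tag{14}$$
with equality in at least one. In both (b) and (c), $\eta\le\epsilon/4$ for small $c_0$.

To obtain a law $P$, keep the distribution of $X$. For $A\in I$, multiply the conditional law of $Y$ by
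$$1+(\mu-\hat\mu)(Y-\hat\mu)/\mathrm{Var}_{P^\circ}(Y|X,A),$$
which makes its mean $\mu$. Outside $I$, keep the conditional law of $Y$ and multiply the treatment density by
$$1-\int_I(\pi-\hat\pi)\,da_0\Big/P^\circ(A\notin I|X).$$
Since $\hat\pi\ge t_-$ wherever $J=1$, these are valid conditional laws for small $c_0$.

**Step 3: Changes in the curves.** Write $\Delta_D$ and $\Delta_N$ for the changes in $D$ and $N$. By (13), $\Delta_N=m_1\Delta_D+\Gamma$, where
$$\begin{aligned}\text{(a)}\quad&\Delta_D=0,\qquad\Gamma=c_0b\chi_h\int_t^\infty w_\epsilon;\\\text{(b)}\quad&\Delta_D=\chi_h\int_{t-\eta}^tw_\epsilon,\qquad\Gamma=0;\\\text{(c)}\quad&\Delta_D=\frac{\chi_h}2\Big(\int_{t-\eta}^tw_\epsilon-\int_t^{t+\eta}w_\epsilon\Big)=-\frac{\chi_h}2\int_0^\eta\!\!\int_{-y}^yw_\epsilon'(t+x)\,dx\,dy,\\&\Gamma=\frac{\zeta\chi_h}2\Big\{\int_{t-\eta}^{t+\eta}w_\epsilon-\eta\sum_\pm\int_{t\pm\eta}^\infty\frac{w_\epsilon(u)}u\,du\Big\}.\end{aligned}$$
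None of these depends on $\omega$.

**Step 4: Membership in the model.** Each of $\Delta_D$ and $\Gamma$ has the form $\chi_hg(t)$. Using (14) in case (c), we have $\sup|g^{(j)}|\lesssim c_0b\epsilon^{-j}$ for $j\le\lceil s\rceil$. Their $C^\beta$ norms are therefore $\lesssim c_0bh^{-\beta}\lesssim c_0$, and their $C^s$ norms are $\lesssim c_0b\epsilon^{-s}\lesssim c_0$. Since $s\ge1$, their Lipschitz constants in $t$ are also $\lesssim c_0$.

Thus (C2) and (C3) hold for small $c_0$. The new threshold $t_1$ satisfies $|t_1-t_0|\lesssim c_0b$, so we may assume $|t_1-t_0|\le\epsilon/4$.

For (C1), use the bound on $\|J\|$.

- In (a), $\|\mu-\hat\mu\|\lesssim c_0b^{1+1/(q\beta)}\le c_0\delta_\mu$.
- In (b) and (c), $\|\pi-\hat\pi\|\lesssim\eta b^\kappa\le c_0\delta_\pi$, and $\pi\le L/2+\eta\le L$.
- In (c), $\|\mu-\hat\mu\|\lesssim|\zeta|b^\kappa\le c_0\delta_\mu$.

Hence all the perturbed laws belong to $\mathcal P$ for small $c_0$, as does $P^\circ$.

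**Step 5: Separation.** For both kinds of threshold,
$$\theta(P)-\theta(P^\circ)=\frac{(m_1-\bar\lambda)\Delta_D(a,t_1)+\Gamma(a,t_1)}{D(a,t_1)},\tag{15}$$
where $|\bar\lambda-\lambda|\le|m_1-\lambda|/2$. For a fixed threshold, this is the formula for a difference of ratios, with $\bar\lambda=\lambda$.

For a quantile threshold, let $D^\circ$ and $N^\circ$ be the curves of $P^\circ$. Then $D^\circ(a,t_1)-D^\circ(a,t_0)=-\Delta_D(a,t_1)$. The corresponding increment of $N^\circ$ is $\bar\lambda$ times this, where $\bar\lambda$ is an $f$-weighted average of $m(a,\cdot)$ between $t_0$ and $t_1$. This gives (15).

At $(a,t_1)$, we have $\Gamma\gtrsim c_0b$ in (a) and $\Delta_D\gtrsim c_0b$ in (b). In (c), $w'<0$ gives $\Delta_D\gtrsim\eta^2/\epsilon$. The first term in the braces of $\Gamma$ is $\gtrsim\eta$ and the second is $O(\eta\epsilon)$, with constants free of $\epsilon_0$. For small $\epsilon_0$, it follows that $|\Gamma|\gtrsim\eta|\zeta|$ and that $\Gamma$ has the sign of $m_1-\bar\lambda$. There is thus no cancellation in (15). By (14), $|\theta(P)-\theta(P^\circ)|\gtrsim c_0^2b$ in all three cases.

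**Step 6: Indistinguishability.** In (a) and (b), the likelihood ratios of Step 2 bound the chi-squared divergence for one observation by
$$C\,\mathbb E\int_I\{(\pi-\hat\pi)^2+(\mu-\hat\mu)^2\}\,da_0\lesssim c_0^2b^2h\epsilon\lesssim c_0^2/n.$$
For small $c_0$, the total variation distance between the $n$-fold products is therefore at most $1/2$.

In (c), put a uniform prior on $\omega$. Averaging over $Z=\pm1$ with everything else fixed, $\pi$ averages to $\hat\pi$, and $\pi(\mu-\hat\mu)$ averages to $\zeta J(\eta-\eta)=0$. The change outside $I$ is linear in $Z$. Hence the likelihood ratio of one observation averages to exactly $1$.

When the $n$ values of $V_2$ fall in distinct cells, their signs are independent under the prior. On this event the mixture has likelihood ratio $1$ with respect to $(P^\circ)^n$. The covariate law is unchanged, so the total variation distance is at most $n^2/M$. Take $M=2n^2$.

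In each case, every test between the two hypotheses has error probabilities summing to at least $1/2$. Apply this to the test that picks the value of $\theta$ nearer to $\tilde\theta$. Under one of the laws, $\tilde\theta$ misses by at least half the separation with probability at least $1/4$. ∎

## D Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Condition (5) gives $\sigma=o(\epsilon)$ and $u_\pi=o(\epsilon)$, so Lemmas 1 and 2 apply. By (2), $|G_*'|\lesssim1$ and $|G_*''|\lesssim1/\epsilon$ on $T$. In particular, $\lambda_*=O(1)$. Put $\hat F=\hat N-\lambda_*\hat D$ and $F_*=N_*-\lambda_*D_*$.

Consider first a quantile threshold. By Lemmas 1 and 2, $|\hat G-G_*|_{t_*}=O_P(\sigma)$. The threshold part of Lemma 3, applied to the smoothed curves, gives $\hat t-t_*=O_P(\sigma)$. It also gives $\hat D(\hat t)=1-\gamma$ with probability tending to one.

Let $T_n=\{t\in T:|t-t_*|\le\sqrt{\sigma\epsilon}\}$, which contains $\hat t$ with probability tending to one. Lemmas 1 and 2 with $j=1$ give
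$$\sup_{t\in T_n}|\hat G'(t)-G_*'(t_*)|=O_P(\sigma/\epsilon)+O(\sqrt{\sigma/\epsilon})=o_P(1).$$
Thus $\hat\lambda-\lambda_*=o_P(1)$. Since $F_*'(t_*)=0$, we also have $\hat F(\hat t)-\hat F(t_*)=o_P(\sigma)$. With probability tending to one, therefore,
$$\hat d\,(\hat\theta-\theta_*)=\hat F(\hat t)-F_*(t_*)=(\mathbb P_n-P)(\varphi_{t_*}^N-\lambda_*\varphi_{t_*}^D)+o_P(\sigma).\tag{16}$$
For a fixed threshold, (16) follows directly from Lemma 1. In that case $\hat d-D_*(t_0)=o_P(1)$, so again $\hat\lambda-\lambda_*=o_P(1)$.

The summand in (16) has variance $\Sigma\asymp(h\epsilon)^{-1}$ and fourth moment $O\{(h\epsilon)^{-3}\}$. Its fourth central moment divided by $n\Sigma^2$ is $O(\sigma^2)\to0$. Lyapunov's theorem gives asymptotic normality. Chebyshev's inequality shows that its sample variance is $\Sigma\{1+o_P(1)\}$.

It remains to substitute $\hat t$ and $\hat\lambda$. Write $\|\cdot\|_n$ for the $L_2(\mathbb P_n)$ norm. When $\hat t\in T_n$, Lemma 1 gives
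$$\|\varphi_{\hat t}^G-\varphi_{t_*}^G\|_n\le\int_{T_n}\|\partial_t\varphi_t^G\|_n\,dt=O_P\big(\sqrt{\sigma/\epsilon}\,\Sigma^{1/2}\big).$$
Also $|\hat\lambda-\lambda_*|\,\|\varphi_{t_*}^D\|_n=o_P(\Sigma^{1/2})$. Hence $n\hat d^2\,\widehat{\mathrm{se}}^2/\Sigma\to1$ in probability, and Slutsky's lemma completes the proof. ∎

*Proof of Corollary 1.* The assumptions imply $h,\epsilon\to0$ and $h^\beta=o(\epsilon)$. Differentiate (10), placing the derivative on $S'$. Then expand in the dose and integrate by parts. Uniformly on $T$,
$$G_*'(t)=\int S'(z)\,\partial_tG(a,t+\epsilon z)\,dz+O(h^\beta/\epsilon)=\partial_tG(a,t)+o(1),\tag{17}$$
where the last step uses $s>1$. By (11) and (17), condition (C3) holds for the smoothed curves with constants $r/2$ and $2L$. Moreover,
$$|t_*-t_0|+|\theta_*-\theta|\lesssim h^\beta+\epsilon^s=o(\sigma).$$

It remains to evaluate $\Sigma$. Let $\hat\Lambda=K_h(A-a)(\hat\mu-\lambda_*)\dot S_{t_*}(\hat\pi)$, and let $\Lambda$ be the same expression with the true nuisance functions. By the proof of Lemma 1, $\mathbb E\hat\Lambda=O(1)$. The other terms of $\varphi_{t_*}^N-\lambda_*\varphi_{t_*}^D$ have second moment $O(1/h+1/\epsilon)=o\{1/(h\epsilon)\}$. Equations (8) and (9) give
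$$h\epsilon\,\mathbb E(\hat\Lambda-\Lambda)^2\lesssim u_\mu^2+u_\pi^2/\epsilon^2\to0.$$
Computing $\mathbb E\Lambda^2$ by conditioning on the propensity score, we obtain
$$h\epsilon\Sigma=\iint K(y)^2S'(z)^2\,(t_*+\epsilon z)\,f\,\{v+(m-\lambda_*)^2\}\,dy\,dz+o(1),$$
where $f,m,v$ are evaluated at $(a+hy,t_*+\epsilon z)$. This is bounded away from zero, so Theorem 2 applies.

For fixed $P$, we have $\lambda_*\to\theta$ with a fixed threshold. With a quantile threshold, (17) gives $\lambda_*\to m(a,t_0)$. Formula (6) follows from (16). ∎

## E Proof of Theorem 3

(i) The tuning gives $u_\pi\le\epsilon$ and $h^\beta=\sigma_1=R_1\le\epsilon\to0$. Lemmas 1–3 and (11) give $W=O_P(\epsilon)$ and $\hat t-t_0=O_P(\epsilon)$. They also give $\hat D(\hat t)=1-\gamma$ with probability tending to one. On that event,
$$(1-\gamma)(\hat\theta-\theta)=\hat F(\hat t)-F(a,t_0),$$
where now $F=N-m_0D$, and $\hat F$ and $F_*$ are defined likewise. It suffices to bound $\hat F(t)-F(a,t_0)$ uniformly over $|t-t_0|\le C_1\epsilon$, for each fixed $C_1$.

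The stochastic part is $O_P(R_1)$ by Lemma 2. By (C2) and (C4), $|F(a,t')-F(a,t_0)|\lesssim|t'-t_0|^2$. Hence (10) gives $|F_*(t)-F(a,t_0)|\lesssim h^\beta+\epsilon^2$. Finally, by (7),
$$|\mathbb E\hat F(t)-F_*(t)|\lesssim Q\big[|\mu-m_0|\,|S_t(\hat\pi)-S_t(\pi)|\big]+Q|e_\pi e_\mu S_t(\hat\pi)|.$$

If $\pi<t_--2r$ and $S_t(\hat\pi)\ne0$, then $|e_\pi|>r$. The second term is therefore $\lesssim\delta_\pi\delta_\mu+\delta_\pi^2$.

In the first term, $E_1$ contributes $O\{(h+\epsilon)\epsilon\}$ by (C4) and (8). Outside $E_1$, the integrand vanishes unless $E_2$ occurs and $|e_\pi|\ge|\pi-t|/2$. In that case $|\mu-m_0|\lesssim h+|e_\pi|$, so (9) gives the same bound. Adding the terms and using $\delta_\pi\le\Delta$ proves (i).

(ii) Modify Example 1 so that $\hat\mu$ is a smooth function of $U$ with values in $[1/3,2/3]$, equal to $1/3$ for $U\le t_0+r$ but not constant. Then $\lambda=\theta(P^\circ)>1/3$. Omit the factor in braces from the definition of $J$. Identity (13) holds with $m_1=1/3\ne\lambda$, and this was the only use of $v>0$ in Section C.

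Apply construction (b), and apply construction (c) with $b=R_{\pi\pi}$ and $\zeta=0$. At doses in $I$, both keep $\mu$ unchanged and alter $\pi$ only where $\mu=1/3$. They therefore preserve (C4) with $m_0=1/3$. Steps 3–6 of Section C give the claim. ∎

## F Proof of Theorem 5

Let $P^\circ$ be the law in Example 1, so that $m\equiv1/2$ and $\theta(P^\circ)=1/2$. Use construction (c) for smoothness $s$, with $\delta_\pi=\delta$, $\zeta=0$, $\chi_h\equiv1$ on $I$, and
$$b=R_{\pi\pi}=\delta^{2s/(s+1+2/p)}.$$
Let $g(t)$ be the function $\Delta_D$ from Step 3 of Section C. It is compactly supported in $T^+$ and satisfies $\sup|g'|\lesssim\eta^2/\epsilon^2\lesssim c_0^2$.

Define $P^1$ from $P^\circ$ by changing only the covariate law. On $\{B=1\}$, replace the subdensity $f/2$ of $U$ by $f_1=f/2+g'$. The total mass is unchanged, and $f_1\ge f/4$ for small $c_0$. The curves of $P^1$ are
$$(D^\circ-g,\ N^\circ-2g/3),$$
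and its nuisance functions are exactly $(\hat\pi,\hat\mu)$. Step 4 shows that $P^1\in\mathcal P_s(0,\delta_\mu)$. Equation (15), with $m_1=2/3$, $\bar\lambda=1/2$ and $\Delta_D=-g$, gives $|\theta(P^1)-\theta(P^\circ)|\gtrsim c_0^2b$.

Now perturb $P^1$ by setting $\pi=\hat\pi+\eta ZJ$ on $I$, where
$$J=B\,\mathbb I\{V_1<w_\epsilon(U)/f_1(U)\},$$
and renormalize outside $I$ as in Step 2. Since $w_\epsilon\le f_1$, identity (13) holds under $P^1$ with $m_1=2/3$. The perturbation therefore adds $(g,2g/3)$ to the curves, returning them exactly to $(D^\circ,N^\circ)$.

Also $\|\pi-\hat\pi\|\lesssim\eta\epsilon^{1/p}\lesssim c_0\delta$. Thus every resulting law lies in $\mathcal P_{s'}(\delta,\delta_\mu)$ and has effect $\theta(P^\circ)$. By Step 6, the mixture of their $n$-fold products is within total variation distance $n^2/M$ of $(P^1)^n$. The testing argument in that step completes the proof. ∎
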